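\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,thmtools,thm-restate}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{model}[theorem]{Model}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\iT}{^{-\mathsf T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\normf}[1]{\lVert #1\rVert_{\mathrm F}}
\newcommand{\normm}[1]{\lVert #1\rVert_{\max}}
\newcommand{\normr}[1]{\lVert #1\rVert_{\mathrm{row}}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
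\newcommand{\cT}{\mathcal T}

\title{Consistent Estimation for PCA with Oblivious Outliers,\\ without Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of a low-rank $n\times n$ matrix when all but a random $\alpha$ fraction of its entries are corrupted. For $\alpha<1/2$, known consistent estimators need the corruptions to be independent and symmetric about zero. In linear regression, this requirement can be dropped once the design is Gaussian. We ask whether a random signal does the same for principal component analysis (PCA), and show that it does statistically but not computationally.

Let the signal be $\lambda UV\T$ with Gaussian factors $U,V\in\R^{n\times r}$. Let the noise be \emph{any} matrix that is independent of the factors and bounded by $\zeta$ on the inliers. If $\lambda/\zeta$ exceeds a fixed polynomial in $r/\alpha$, we achieve mean entrywise error $O\big(\zeta\sqrt{(r+\log n)/(\alpha^2n)}\big)$ for all $\alpha\gtrsim\sqrt{r/n}\cdot\log n$ and $r\lesssim\sqrt n/\log n$. For $r\gtrsim \log n$ this error is optimal, even for Gaussian noise. The estimator runs in polynomial time for fixed $r$ and $\alpha$.

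In contrast, let $r$ and $1/\alpha$ be suitable small powers of $n$. Then no polynomial-time algorithm achieves even weak recovery, unless worst-case lattice problems have efficient quantum algorithms. Under symmetric noise, the same parameters are handled by a convex program.
\end{abstract}

\tableofcontents

\section{Introduction}

Many estimation problems remain solvable when almost all observations are corrupted, provided that the corruptions are \emph{oblivious} to the data. In such models there are \emph{consistent} estimators, whose error vanishes as the number of observations grows, even if the fraction $\alpha$ of inliers tends to zero.\footnote{The symbols $O(\cdot)$, $\Omega(\cdot)$, $\lesssim$ and $\gtrsim$ hide absolute constants. Random variables are bold in the statements of the results. In the proofs, where we condition freely, we drop the bold face.} In the work of d'Orsi, Liu, Nasser, Novikov, Steurer and Tiegel \cite{dLN}, obliviousness takes two forms:
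\begin{itemize}
\item[] \emph{Random noise:} The data are deterministic. The entries of the noise are independent, symmetric about zero, and small with probability at least $\alpha$.
\item[] \emph{Random data:} The noise is deterministic and arbitrary, except that an $\alpha$ fraction of its entries is small. The data to which it is added are random.
\end{itemize}
Only the second form allows biased, correlated or structured errors. The paper \cite{dLN} treats sparse regression in both forms and principal component analysis in the first. We study the remaining case.

\paragraph{Linear regression.}
For a Gaussian design, deterministic noise is no harder than symmetric noise. Multiplying each sample by a random sign preserves the distribution of the design and symmetrizes the noise. Following \cite{TJSO,SBRJ}, the Huber-loss estimator was shown to have optimal error in both forms of the model, for dense \cite{dNS} and for sparse \cite{dLN} parameters.

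\paragraph{Principal component analysis.}
Here we observe $Y=L^*+N$, where $L^*\in\R^{n\times n}$ has rank $r$. Outliers with arbitrary values can be corrected when most entries are inliers \cite{CLMW,Li,CJSC}. The guarantees for $\alpha<1/2$ assume independent random signs or symmetric noise \cite{GWL,CJSC,dLN,dNNS}. Under this assumption, \cite{dLN} obtain optimal error down to $\alpha\approx\sqrt{r/n}$. The closest result without symmetry that we know is due to Pimentel-Alarc\'on \cite{Pim}. It shows that a noiseless entrywise mixture of generic low-rank matrices is identifiable, and gives no error bound under noise.

The reduction used for regression has no analogue here. A random low-rank matrix keeps its distribution when we flip the signs of whole rows and columns, but not of single entries. Moreover, the noise may contain low-rank components that look like the signal and are stronger than it.

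\paragraph{Our contribution.}
We determine whether randomness of the signal can replace symmetry and independence of the noise in PCA.
\begin{itemize}
\item[] \emph{Statistically, it can.} If the signal is polynomially stronger than the inlier noise, arbitrary oblivious noise admits the same error as Gaussian noise with the same fraction of inliers, up to a logarithmic term. This holds down to $\alpha\approx\sqrt{r/n}\cdot\log n$.
\item[] \emph{Computationally, it cannot.} Under a standard lattice assumption, weak recovery takes superpolynomial time for parameters that are easy under symmetric noise.
\end{itemize}

\section{Results}\label{sec:results}

For $h>0$, the Huber penalty is $f_h(t)=t^2/2$ for $|t|\le h$ and $f_h(t)=h(|t|-h/2)$ otherwise. The Huber loss of a matrix is $F_h(X)=\sum_{i,j}f_h(X_{ij})$. All our results concern the following model, in which $r,\alpha,\zeta,\lambda>0$ are known.

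\begin{model}[PCA with arbitrary oblivious noise]\label{model}
The set $\bm\Omega\subseteq[n]^2$ contains each position independently with probability $\alpha$. The noise $\bm N\in\R^{n\times n}$ may depend on $\bm\Omega$ in any way, subject to $|\bm N_{ij}|\le\zeta$ for $(i,j)\in\bm\Omega$. The matrices $\bm U,\bm V\in\R^{n\times r}$ have i.i.d.\ $N(0,1)$ entries and are independent of $(\bm\Omega,\bm N)$. We observe
\[
\bm Y=\bm L^*+\bm N,\qquad\text{where }\bm L^*=\lambda\,\bm U\bm V\T .
\]
\end{model}

The model includes every noise matrix with independent entries such that $\Pr(|\bm N_{ij}|\le\zeta)\ge\alpha$, symmetric or not. For $\alpha\le1/2$, independence from the signal is essential. An adversary who sees $\bm L^*$ can write an independent copy of it on a second random set of density $\alpha$ and erase the other entries.

\subsection{Principal component analysis without symmetry}

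\begin{restatable}{theorem}{thmmain}\label{thm:main}
There is an absolute constant $C$ such that the following holds in Model~\ref{model}. Suppose that
\[
n\ge C\,r\,(r+\alpha^{-2})\log^2n\qquad\text{and}\qquad\lambda\ge(2r/\alpha)^C\,\zeta .
\]
Then there is an estimator $\hat{\bm L}$ that, with probability at least $1-O(1/n)$, satisfies
\[
F_\zeta(\hat{\bm L}-\bm L^*)\le O\Big(\frac{\zeta^2\,n\,(r+\log n)}{\alpha^2}\Big).
\]
If moreover $n\ge C(r+\log n)^4/\alpha^4$, the same bound holds for $\normf{\hat{\bm L}-\bm L^*}^2$. The estimator can be computed in time $\exp\big((2r/\alpha)^{O(1)}\big)\cdot\mathrm{poly}(n,\log(\lambda/\zeta))$.
\end{restatable}

Up to a constant factor, $F_\zeta$ is the squared Frobenius norm with errors above $\zeta$ counted linearly. By Jensen's inequality, the mean entrywise error is $O\big(\zeta\sqrt{(r+\log n)/(\alpha^2n)}\big)$.

For comparison, the Frobenius error in \cite{dLN} for independent symmetric noise is $O(\sqrt{rn}/\alpha)\cdot(\zeta+\normm{L^*})$. That result allows any bounded signal of rank $r$. Theorem~\ref{thm:main} needs a random and sufficiently strong signal, but it allows arbitrary outliers, and its error does not grow with the signal. The required ratio $\lambda/\zeta$ does not depend on $n$. So for fixed $r$ and any fixed $\alpha>0$, we obtain a consistent polynomial-time estimator at a constant noise level.

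The exponential factor in the running time and the exponent in the condition on $\lambda$ both come from finding a rough initial estimate. The remaining part is efficient under much weaker conditions.

\begin{restatable}{theorem}{thmwarm}\label{thm:warm}
There are absolute constants $c,C>0$ and an algorithm with running time $\mathrm{poly}(n,\log(\lambda/\zeta))$ such that the following holds in Model~\ref{model}. Suppose that
\[
n\ge C\big(r^2+(r+\log n)/\alpha^2\big)\qquad\text{and}\qquad\lambda\ge C\zeta/\alpha .
\]
Then with probability at least $1-O(n^{-10})$, given $\bm Y$ and any $\tilde L$ with $\normf{\tilde L-\bm L^*}\le c\,\alpha\lambda n$, the algorithm returns a matrix that satisfies the error bounds of Theorem~\ref{thm:main}.
\end{restatable}

The algorithm is a local method for the factorized Huber loss. The local geometry of the factorized $\ell_1$ loss was studied in \cite{CCD,GLM}. In particular, Gong, Lai and Ma \cite{GLM} show that an incoherent signal is a sharp local minimum when the fraction of \emph{outliers} is $O(1/\log n)$. For a random signal, Theorem~\ref{thm:warm} allows this fraction to tend to one.

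\subsection{Computational hardness without symmetry}

We use the homogeneous continuous learning with errors problem of Bruna, Regev, Song and Tang \cite{BRST}, rescaled to unit variance. For $\gamma,\sigma>0$, let $P_{\gamma,\sigma}$ be the law of $\tau\bm k+\bm e$, where $\bm k\in\mathbb Z$ and $\bm e\in\R$ are independent and
\[
\tau=\frac{\sqrt{2\pi}\,\gamma}{\gamma^2+\sigma^2},\qquad
\Pr(\bm k=k)\propto e^{-\pi k^2/(\gamma^2+\sigma^2)},\qquad
\bm e\sim N\Big(0,\frac{\sigma^2}{\gamma^2+\sigma^2}\Big).
\]

\begin{assumption}\label{ass:clwe}
Let $\gamma=2\sqrt d$, and let $\sigma$ be any fixed negative power of $d$. Let $\bm w$ be a uniformly random unit vector in $\R^d$. Consider the distribution that is $P_{\gamma,\sigma}$ along $\bm w$ and, independently, standard Gaussian on $\bm w^\perp$. No $\mathrm{poly}(d)$-time algorithm distinguishes samples of this distribution from samples of $N(0,I_d)$ with advantage $1/\mathrm{poly}(d)$.
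\end{assumption}

By \cite{BRST}, the assumption holds unless polynomial-time quantum algorithms can approximate the worst-case lattice problems GapSVP and SIVP within polynomial factors. See \cite{GVV} for a classical reduction from learning with errors.

An algorithm achieves \emph{weak recovery} if there are constants $\eps,\delta<1$ such that, for all large $n$ and every noise allowed by Model~\ref{model}, its output satisfies $\normf{\hat{\bm L}-\bm L^*}\le\eps\normf{\bm L^*}$ with probability at least $1-\delta$.

\begin{restatable}{theorem}{thmhard}\label{thm:hard}
Fix an integer $D\ge2$, and let $n=r^D$, $\alpha=r^{-2}$ and $\lambda=n^D\zeta$. Under Assumption~\ref{ass:clwe}, no polynomial-time algorithm achieves weak recovery in Model~\ref{model}. This holds even if the entries of the noise are independent.
\end{restatable}

For large $D$, these parameters satisfy all conditions of Theorem~\ref{thm:main}, so the relative error of our estimator tends to zero. If the noise were also symmetric, the same would be true of the convex program of \cite{dLN}. Thus removing symmetry alone creates a gap between statistics and computation. In particular, the running time in Theorem~\ref{thm:main} cannot be made polynomial in $r/\alpha$.

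\subsection{Statistical lower bounds}

\begin{restatable}{theorem}{thmlower}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds in Model~\ref{model} for $\alpha\le1/2$, $r\le n$ and $n$ large enough.
\begin{enumerate}
\item If $\lambda\ge\zeta/\alpha$, there is a Gaussian noise under which every estimator, with probability at least $0.9$, errs by at least $c\zeta\sqrt{r/(\alpha^2n)}$ on $cn^2$ entries.
\item If $\lambda\le c\zeta/(\alpha\log n)$, there is a noise under which every estimator, with probability at least $0.4$, errs by at least $c\lambda$ on $cn^2$ entries.
\end{enumerate}
\end{restatable}

By the first part, the error in Theorem~\ref{thm:main} is optimal for $r\gtrsim\log n$, and $\alpha\gtrsim\sqrt{r/n}$ is necessary for a mean error below $\zeta$. By the second part, a lower bound on $\lambda/\zeta$ cannot be avoided, in contrast to the symmetric case. We did not optimize the exponent in $\lambda\ge(2r/\alpha)^C\zeta$ and do not know its best value. We also leave open whether the Frobenius bound holds in the whole range of $\alpha$.

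\section*{Notation and outline}

\paragraph{Notation.}
The rows of matrices $U,V,A,B,\dots$ are $u_i,v_j,a_i,b_j,\dots$, and $A_I$ is the restriction of $A$ to the rows in $I$. We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\norm{X}_1=\sum_{i,j}|X_{ij}|$ and $\normm X=\max_{i,j}|X_{ij}|$. For $A,B\in\R^{n\times r}$, let
\[
\normr A=\frac1n\sum_{i=1}^n\norm{a_i}\qquad\text{and}\qquad\normr{(A,B)}=\normr A+\normr B .
\]
Note that $\norm{AB\T}_1\le n^2\normr A\normr B$. We assume $n\ge2$, and we measure time in arithmetic operations. In Sections~\ref{sec:techniques} to \ref{sec:hard} we rescale so that $\lambda=1$.

\paragraph{Outline.}
Section~\ref{sec:techniques} describes the ideas. Section~\ref{sec:coarse} constructs the initial estimate, and Section~\ref{sec:warm} proves Theorem~\ref{thm:warm}. Section~\ref{sec:main} combines the two. Sections~\ref{sec:hard} and \ref{sec:lower} contain the lower bounds. The appendices collect standard facts.

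\section{Techniques}\label{sec:techniques}

The analysis in \cite{dLN} rests on the fact that the gradient $f_h'(N)$ of the Huber loss has spectral norm $O(h\sqrt n)$. In our model this norm can be $hn$, so we need a different argument.

\subsection{Finding an initial estimate}

We search for any rank-$r$ matrix $L'=U'V'{}\T$ that agrees with $Y$ on a random-looking $\alpha$ fraction of the entries. Then $D=L'-L^*$ has rank at most $2r$ and agrees with $N$ on the same entries. The family of all such $D$ depends only on $N$. For a fixed $D\neq0$, the matrix $L^*+D$ almost surely has rank larger than $r$. This suggests passing from list decoding to unique decoding through the adversary's ignorance, as is done for oblivious channels \cite{CN,GS}. However, the family can be exponentially large. If $N$ has i.i.d.\ entries that are uniform on about $1/\alpha$ integers, it contains every low-rank matrix with these values.

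\paragraph{Short lists for single entries.}
We show that the family is nevertheless small entry by entry. There are lists of $O(1/\alpha)$ numbers, determined by $N$, that contain $99\%$ of the entries of every $D$ in the family, up to a small error. The proof is a greedy covering, similar in spirit to the list-size bounds for list-decodable regression \cite{KKK,RY}. It needs only $\alpha^2n\gtrsim r\log n$.

\paragraph{From lists to uniqueness.}
The lists do not depend on $U$. So if $V'$ explains most rows, it must also explain some row $i$ for half of all possible values of $u_i$. Move $u_i$ along a line in direction $\theta$, and follow the coefficient vector that explains it. Because the lists are short, three points of the line often produce the same value in many columns. This forces the three coefficient vectors to be collinear. It follows that $V\theta$ is close to the column span of $V'$ on most coordinates. An additivity argument as in linearity testing \cite{BLR} combines the directions.

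\subsection{Refining the estimate}

Near $L^*$, the relevant perturbations lie in the tangent space $\{AV\T+UB\T\}$. On this space the gradient is small for \emph{every} noise, because $U$ and $V$ are independent of it. As in \cite{CCD}, we measure the factors by the sum of their row norms and solve a sequence of linearized problems. The main step shows that this norm is equivalent to the entrywise $\ell_1$ norm on the tangent space, with constants independent of $r$.

\subsection{Hardness}

Consider the inner products of vectors that are Gaussian in $r$ directions and close to a lattice in the others. The Gaussian directions give the signal. The other directions give a low-rank matrix whose entries are close to few values. A random shift cancels each of these entries with probability at least $\alpha$, which turns this matrix into valid noise. Recovering the signal would therefore tell the two kinds of directions apart.

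\section{An initial estimate by exhaustive search}\label{sec:coarse}

In this section the matrices in Model~\ref{model} have size $m\times m$, where $m\ge2$ and
\begin{equation}\label{eq:m}
m\ge C_1\,r\,(r+\alpha^{-2})\log^2m
\end{equation}
for a large absolute constant $C_1$. We set
\[
\delta=m^{-50},\qquad\eps=1/100,\qquad q=\lceil2/(\alpha\eps)\rceil,\qquad s=200r .
\]
By \eqref{eq:m} we have $4q^2s\le m$, and in particular $s\le\alpha m/4$.

Let $\Gamma$ be the set of points of $(\delta/m^3)\mathbb Z^r$ with norm at most $m$, so that $|\Gamma|\le m^{55r}$. For $\norm x\le m$, let $\bar x\in\Gamma$ be obtained by rounding each coordinate toward zero. Then $|\ip{\bar x,\bar y}-\ip{x,y}|\le\delta/2$. We identify $\Gamma^m$ with a set of $m\times r$ matrices and put
\[
\cD=\{U_1V_1\T-U_2V_2\T\;:\;U_1,V_1,U_2,V_2\in\Gamma^m\}.
\]

\begin{definition}
A \emph{test set} is a subset of $[m]^2$ of one of the following kinds:
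\begin{enumerate}
\item[(a)] a row or a column;
\item[(b)] a rectangle $I\times J$ of size at least $\alpha m^2/8$;
\item[(c)] a set $\{(i,j):|D_{ij}-D^{(l)}_{ij}|>4\delta\text{ for all }l\le k\}$ of size at least $\eps m^2$, where $0\le k\le q$ and $D,D^{(1)},\dots,D^{(k)}\in\cD$.
\end{enumerate}
A subset of $[m]^2$ is \emph{representative} if it contains at least an $\alpha/2$ fraction of every test set. A matrix $V'\in\Gamma^m$ is \emph{spread} if each of its $s\times r$ submatrices has smallest singular value at least $m^{-2}$. A \emph{candidate} is a pair $U',V'\in\Gamma^m$ such that $V'$ is spread and $\{(i,j):|Y_{ij}-\ip{u_i',v_j'}|\le\delta\}$ is representative.
\end{definition}

If $V'$ is spread, then
\begin{equation}\label{eq:spread}
|\ip{z,v_j'}|\le\eta\ \text{ for at least $s$ indices }j\quad\Longrightarrow\quad\norm z\le m^3\eta .
\end{equation}
The \emph{initial estimator} returns $U'V'{}\T$ for an arbitrary candidate, and returns $0$ if there is none. Its entries are at most $m^2$ in absolute value. Exhaustive search computes it in time $\exp(O(m^2))$.

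\begin{theorem}\label{thm:coarse}
Assume \eqref{eq:m} and $\zeta\le\delta/2$.
\begin{enumerate}
\item The set $\Omega$ is representative with probability at least $1-m^{-30}$.
\item Fix a representative $\Omega$ and a matrix $N$ that is bounded by $\zeta$ on $\Omega$. With probability at least $1-m^{-30}$ over $U$ and $V$, a candidate exists, and every candidate satisfies $\normm{U'V'{}\T-L^*}\le1/m$.
\end{enumerate}
\end{theorem}

We fix $N$ for the following lemmas.

\begin{lemma}[Anti-concentration]\label{lem:smallball}
Let $W\in\R^{m\times r}$ have i.i.d.\ $N(0,1)$ entries, and fix $x\in\R^m$ and $\eta\in[\delta,1]$. With probability at least $1-m^{-40}$, all rows of $W$ have norm at most $m$ and the following holds. If $\norm z\le m^6$ and $|\ip{z,w_j}-x_j|\le\eta$ for at least $s$ indices $j$, then $\norm z\le m^2\eta/2$.
\end{lemma}
\begin{proof}
The bound on the rows fails with probability at most $e^{-m}$. The shell $\{m^2\eta/2\le\norm z\le m^6\}$ contains an $(\eta/m)$-net of size at most $m^{58r}$. A vector that violates the claim yields a point $z$ of the net with $|\ip{z,w_j}-x_j|\le2\eta$ for $s$ indices. For fixed $z$ and $j$, this inequality has probability at most $4/m^2$. A union bound gives probability at most $m^{58r}(4/m)^s\le m^{-42}$.
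\end{proof}

\paragraph{Short lists for single entries.}
Let $\cD_N$ be the set of all $D\in\cD$ such that $\{(i,j):|N_{ij}-D_{ij}|\le2\delta\}$ is representative. If the rows of $U$ and $V$ have norm at most $m$, then every candidate satisfies
\begin{equation}\label{eq:inDN}
U'V'{}\T-\bar U\bar V\T\in\cD_N .
\end{equation}

\begin{lemma}[Entrywise covering]\label{lem:cover}
There are sets $\Lambda_{ij}\subset\R$ of size at most $q$, depending only on $N$, such that every $D\in\cD_N$ satisfies $\operatorname{dist}(D_{ij},\Lambda_{ij})\le4\delta$ at all but $\eps m^2$ positions.
\end{lemma}
\begin{proof}
We choose matrices $D^{(1)},D^{(2)},\ldots\in\cD_N$ greedily. After $k\le q$ steps, let $\Lambda_{ij}=\{D^{(l)}_{ij}:l\le k\}$. Suppose that some $D\in\cD_N$ violates the claim. The positions with $\operatorname{dist}(D_{ij},\Lambda_{ij})>4\delta$ then form a test set of kind (c). Hence more than $\alpha\eps m^2/2$ of them satisfy $|N_{ij}-D_{ij}|\le2\delta$. At these positions, $|N_{ij}-D_{ij}^{(l)}|>2\delta$ for all $l\le k$. We set $D^{(k+1)}=D$.

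Each chosen matrix is within $2\delta$ of $N$ at more than $\alpha\eps m^2/2$ positions where no earlier one is. So the process stops after fewer than $2/(\alpha\eps)\le q$ steps.
\end{proof}

\paragraph{From lists to uniqueness.}
Now also fix $V$, with rows of norm at most $m$. Let $V'\in\Gamma^m$, $i\in[m]$ and $x,a\in\Gamma$. Call a column $j$ a \emph{miss} of $(i,x,a)$ if
\[
\operatorname{dist}\big(\ip{a,v_j'}-\ip{x,\bar v_j},\,\Lambda_{ij}\big)>4\delta .
\]
Let $\cG_i(V')$ be the set of all $u\in\R^r$ with $\norm u\le m$ such that $(i,\bar u,a)$ has at most $6\eps m$ misses for some $a\in\Gamma$. These are the values of $u_i$ that $V'$ could explain.

\begin{lemma}\label{lem:measure}
With probability at least $1-e^{-m/10}$ over $U$, for every candidate $(U',V')$ there is a row $i$ such that $\cG_i(V')$ has standard Gaussian measure at least $1/2$.
\end{lemma}
\begin{proof}
We first compress $V'$. Sample $k_0=O(r\log m)$ columns, and apply Hoeffding's inequality with a union bound over the $m|\Gamma|^2$ triples $(i,x,a)$. This shows that for each $V'$ there is a sequence $J$ of $k_0$ columns such that, for all triples, the fraction of misses in $J$ is within $\eps$ of the fraction of misses in $[m]$.

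Define $\cG_i(J,V'_J)$ in the same way as $\cG_i(V')$, but require that at most a $5\eps$ fraction of $J$ are misses. This set depends on $V'$ only through the pair $(J,V_J')$, and it is contained in $\cG_i(V')$.

Assume that all rows of $U$ have norm at most $m$, which fails with probability at most $e^{-m}$. Let $(U',V')$ be a candidate. By \eqref{eq:inDN}, Lemma~\ref{lem:cover} and Markov's inequality, $(i,\bar u_i,u_i')$ has at most $4\eps m$ misses for at least $3m/4$ rows $i$. For these rows, $u_i\in\cG_i(J,V_J')$.

So if the claim fails, there is a pair $(J,V'_J)$ such that all $m$ sets $\cG_i(J,V_J')$ have measure below $1/2$, and yet $3m/4$ of the independent events $u_i\in\cG_i(J,V'_J)$ occur. For a fixed pair this has probability at most $e^{-m/8}$. The number of pairs is $(m|\Gamma|)^{k_0}=\exp(O(r^2\log^2m))$, so the claim follows from \eqref{eq:m}.
\end{proof}

\begin{lemma}[One direction]\label{lem:direction}
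Suppose that $V'$ is spread and that $\cG_i(V')$ has Gaussian measure at least $1/2$. Then for every $\theta\in\R^r$ with $\norm\theta\le1$ there is $c(\theta)\in\R^r$ such that
\[
|\ip{c(\theta),v_j'}-\ip{\theta,v_j}|\le m^8\delta\qquad\text{for all but $12\eps m$ indices }j .
\]
\end{lemma}
\begin{proof}
By scaling, we may assume $\norm\theta=1$. By Fubini's theorem there is $w\perp\theta$ such that $T=\{t:w+t\theta\in\cG_i(V')\}\subseteq[-m,m]$ has Gaussian measure at least $1/2$. Let $\mu$ be the standard Gaussian measure conditioned on $T$. Its density is at most $1$.

For $t\in T$, let $a(t)$ be the first element of $\Gamma$ that witnesses $w+t\theta\in\cG_i(V')$, and put
\[
x_j(t)=\ip{a(t),v_j'}-t\ip{\theta,v_j},\qquad\Lambda_j'=\Lambda_{ij}+\ip{w,v_j}.
\]
If $j$ is not a miss for $t$, then $x_j(t)$ is within $5\delta$ of $\Lambda_j'$. In this case we label the pair $(j,t)$ by a nearest element of $\Lambda'_j$.

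\emph{Many triples are collinear.}
Draw $t_1,t_2,t_3$ independently from $\mu$. Say that $j$ \emph{collides} if $(j,t_1),(j,t_2),(j,t_3)$ carry the same label. Let $p_j$ be the probability that $(j,t_1)$ has a label. The average of the $p_j$ is at least $1-6\eps$. Since there are at most $q$ labels, $j$ collides with probability at least $p_j^3/q^2$. By convexity, the expected number of collisions is at least $m/(2q^2)$. Hence with probability at least $1/(4q^2)$ there are at least $m/(4q^2)\ge s$ collisions. On this event, consider
\[
z=(t_2-t_3)a(t_1)+(t_3-t_1)a(t_2)+(t_1-t_2)a(t_3).
\]
The three coefficients annihilate every affine function of $t$. So $|\ip{z,v_j'}|\le30m\delta$ for each colliding $j$, and \eqref{eq:spread} gives $\norm z\le30m^4\delta$.

\emph{Many points lie near one line.}
The event $|t_1-t_2|<1/(16q^2)$ has probability at most $1/(8q^2)$. We can therefore fix $t_1,t_2$ with $|t_1-t_2|\ge1/(16q^2)\ge30/m$, and a set $T'\subseteq T$ with $\mu(T')\ge1/(8q^2)$, such that $\norm z\le30m^4\delta$ for all $t_3\in T'$. Let $a_0+tc$ be the affine function that equals $a(t)$ at $t_1$ and $t_2$. Then $z=(t_1-t_2)(a(t_3)-a_0-t_3c)$, and thus
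\[
\norm{a(t)-a_0-tc}\le m^5\delta\qquad\text{for all }t\in T'.
\]

\emph{The slope $c$ is the required vector.}
Let $d_j=\ip{c,v_j'}-\ip{\theta,v_j}$. If $t\in T'$ and $(j,t)$ has a label, then $\ip{a_0,v_j'}+td_j$ is within $2m^6\delta$ of $\Lambda_j'$. The set of all $t$ with the latter property has Lebesgue measure at most $4qm^6\delta/|d_j|$. By Markov's inequality, for all but $12\eps m$ indices $j$, the labelled $t\in T'$ have $\mu$-measure at least $\mu(T')/2\ge1/(16q^2)$. For these indices, $|d_j|\le64q^3m^6\delta\le m^8\delta$.
\end{proof}

\begin{lemma}[All directions]\label{lem:linear}
Under the assumptions of Lemma~\ref{lem:direction}, there is $M\in\R^{r\times r}$ such that $\norm{M\T v_j'-v_j}\le m^{14}\delta$ for at least $m/2$ indices $j$.
\end{lemma}
\begin{proof}
Let $\eta=m^8\delta$, and let $M$ have columns $c(e_1),\dots,c(e_r)$. For a unit vector $\theta$, let $\theta^{(k)}=\sum_{l\le k}\theta_le_l$, and take $c(0)=0$. The vector $c(\theta^{(k)})-c(\theta^{(k-1)})-\theta_kc(e_k)$ has inner product at most $3\eta$ in absolute value with all but $36\eps m$ rows of $V'$. By \eqref{eq:spread}, its norm is at most $3m^3\eta$. Summing over $k$ gives $\norm{c(\theta)-M\theta}\le3rm^3\eta$. Hence
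\[
|\ip{\theta,M\T v_j'-v_j}|\le\eta+3rm^4\eta\le m^5\eta\qquad\text{for all but $12\eps m$ indices }j.
\]
For a uniformly random unit vector $\theta$ and any fixed $x$, we have $|\ip{\theta,x}|\ge\norm x/(2\sqrt r)$ with probability at least $1/2$. Averaging over $\theta$, we see that at most $24\eps m\le m/2$ indices have $\norm{M\T v_j'-v_j}>2\sqrt r\,m^5\eta$. Finally, $2\sqrt r\,m^5\eta\le m^{14}\delta$.
\end{proof}

\paragraph{Putting everything together.}
It remains to pass from half of the columns to all entries.

\begin{proof}[Proof of Theorem~\ref{thm:coarse}]
By Chernoff's inequality, $\Omega$ contains less than an $\alpha/2$ fraction of a fixed set $S$ with probability at most $e^{-\alpha|S|/8}$. Summing over the three kinds of test sets gives
\[
2m\,e^{-\alpha m/8}+4^me^{-\alpha^2m^2/64}+e^{O(qmr\log m)-\alpha\eps m^2/8}\le m^{-30}
\]
by \eqref{eq:m}. This proves the first part.

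For the second part, apply Lemma~\ref{lem:smallball} to $V$ with $x=0$ and $\eta=\frac32m^{-2}$. It shows that
\begin{equation}\label{eq:Vspread}
\text{for every unit vector $\theta$, any $s$ indices include one with }|\ip{\theta,v_j}|>\tfrac32m^{-2}.
\end{equation}
Apply it also to $V$ with each row of $N$, and to $U$ with each column of $N$, for each $\eta\in\{m^{20}\delta,m^{28}\delta,m^{36}\delta\}$. These events and the event of Lemma~\ref{lem:measure} hold together with probability at least $1-m^{-30}$. Assume that they do.

By \eqref{eq:Vspread}, $\bar V$ is spread. On $\Omega$ we have $|Y_{ij}-\ip{\bar u_i,\bar v_j}|\le\delta$. So $(\bar U,\bar V)$ is a candidate.

Let $(U',V')$ be any candidate. Lemmas~\ref{lem:measure} and \ref{lem:linear} give a matrix $M$ and a set $J_0$ of at least $m/2$ indices with $\norm{M\T v_j'-v_j}\le m^{14}\delta$. Let $\theta$ be a unit vector. By \eqref{eq:Vspread}, some $j\in J_0$ has $|\ip{M\theta,v_j'}|\ge m^{-2}$, so $\norm{M\theta}\ge m^{-3}$. Also $|\ip{M\theta,v_j'}|\le2m$ on $J_0$, so $\norm{M\theta}\le2m^4$ by \eqref{eq:spread}. Hence $M$ is invertible, and the vectors
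\[
\tilde u_i=M^{-1}u_i',\qquad\tilde v_j=M\T v_j'
\]
have norm at most $2m^5$. They satisfy $\ip{\tilde u_i,\tilde v_j}=\ip{u_i',v_j'}$.

Let $S$ be the representative set on which the candidate agrees with $Y$. For $(i,j)\in S$,
\[
\big|N_{ij}-\ip{\tilde u_i-u_i,v_j}\big|\le\delta+2m^5\norm{\tilde v_j-v_j}.
\]
Call a row \emph{$\rho$-accurate} if $\norm{\tilde u_i-u_i}\le\rho$, and define $\rho$-accurate columns in the same way. For $\rho\in\{m^{14}\delta,m^{22}\delta,m^{30}\delta\}$, Lemma~\ref{lem:smallball} with $\eta=m^6\rho$ gives the following rule. \emph{A row with at least $s$ entries of $S$ in $\rho$-accurate columns is $m^8\rho$-accurate.} The same rule holds with rows and columns exchanged. We use it three times.

Let $I$ be the set of rows with fewer than $s\le\alpha m/4$ entries of $S$ in $J_0$. Then $S$ contains less than an $\alpha/2$ fraction of $I\times J_0$, unless $I$ is empty. So this rectangle is not a test set, and $|I|<\alpha m/4$. All rows outside $I$ are $m^{22}\delta$-accurate. Every column has at least $\alpha m/2-|I|\ge s$ entries of $S$ outside $I$, so all columns are $m^{30}\delta$-accurate. It follows that all rows are $m^{38}\delta$-accurate. Therefore $\normm{U'V'{}\T-L^*}\le3m^{39}\delta\le1/m$.
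\end{proof}

\section{Refining an initial estimate (Theorem~\ref{thm:warm})}\label{sec:warm}

\thmwarm*

We write
\[
f=f_{2\zeta},\qquad F=F_{2\zeta},\qquad\ell=r+\log n,\qquad\beta=\frac\zeta\alpha\sqrt{\frac\ell n}.
\]
The assumptions give $\beta\le\zeta/\sqrt C$ and $\zeta\le\alpha/C$. Our goal is the bound $O(n^2\beta^2)$.

We work on the event that $U$ and $V$ satisfy Fact~\ref{fact:gauss} and that each row and column of $\Omega$ has at most $2\alpha n$ elements. This event has probability $1-O(n^{-10})$. Let $\eps_0=2^{-10}$. For $W\in\{U,V\}$, $a\in\R^r$ and $|J|\ge(1-\eps_0)n$, H\"older's inequality and Fact~\ref{fact:gauss} give
\begin{equation}\label{eq:lowerJ}
\frac1n\sum_{j\in J}\ip{a,w_j}^2\ge\frac{\norm a^2}8\qquad\text{and}\qquad\frac1n\sum_{j\in J}|\ip{a,w_j}|\ge\frac{\norm a}{100}.
\end{equation}

\paragraph{The $\ell_1$ geometry of the tangent space.}
Let $\cT=\{AV\T+UB\T:A,B\in\R^{n\times r}\}$. Two pairs $(A,B)$ represent the same element of $\cT$ if and only if they differ by $(UH,-VH\T)$ for some $H\in\R^{r\times r}$.

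\begin{lemma}\label{lem:l1}
Every $\Delta\in\cT$ can be written as $AV\T+UB\T$ with $\normr{(A,B)}\lesssim\norm\Delta_1/n^2$.
\end{lemma}
\begin{proof}
Let $e=\norm\Delta_1/n^2$, and choose a representation that minimizes $\Phi=\normr{(A,B)}$. Let $I$ and $J$ be the sets of rows of $A$ and of $B$ with norm at most $\Phi/\eps_0$. Both have size at least $(1-\eps_0)n$. By Fact~\ref{fact:gauss}, $\sum_{I\times J}\Delta_{ij}^4\lesssim n^2\Phi^4$. So H\"older's inequality gives
\[
\normf{\Delta_{I\times J}}\lesssim n\,e^{1/3}\Phi^{2/3}.
\]
Choose $H$ with $U_I\T(A-UH)_I=0$, and let $(A',B')=(A-UH,B+VH\T)$. The two terms of $\Delta_{I\times J}=A'_IV_J\T+U_I(B'_J)\T$ are orthogonal. By \eqref{eq:lowerJ},
\[
\normf{A_I'}+\normf{B_J'}\lesssim\normf{\Delta_{I\times J}}/\sqrt n .
\]
Using \eqref{eq:lowerJ} again, together with $\ip{a_i',v_j}=\Delta_{ij}-\ip{u_i,b_j'}$, we obtain
\[
\normr{A'}\lesssim\frac1{n^2}\sum_{i\in[n]}\sum_{j\in J}|\ip{a_i',v_j}|
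\le e+\frac1{n^2}\sum_{j\in J}\sum_{i\in[n]}|\ip{u_i,b_j'}|
\le e+\frac{2\normf{B_J'}}{\sqrt n}.
\]
The analogous bound holds for $\normr{B'}$. By minimality, $\Phi\le\normr{(A',B')}\lesssim e+e^{1/3}\Phi^{2/3}$, which implies $\Phi\lesssim e$.
\end{proof}

For $S\in\R^{n\times n}$, let $\kappa(S)$ be the largest norm of a row of $SV$ or of $S\T U$. Since $\ip{S,AV\T+UB\T}=\ip{SV,A}+\ip{S\T U,B}$, Lemma~\ref{lem:l1} implies
\begin{equation}\label{eq:dual}
|\ip{S,\Delta}|\lesssim\kappa(S)\,\norm\Delta_1/n\qquad\text{for all }\Delta\in\cT .
\end{equation}

\begin{lemma}[Gradient bound]\label{lem:grad}
With probability $1-O(n^{-10})$, we have $|\ip{f'(N),\Delta}|\lesssim\alpha\beta\norm\Delta_1$ for all $\Delta\in\cT$.
\end{lemma}
\begin{proof}
Condition on $N$. Since $|f'|\le2\zeta$, each row of $f'(N)V$ and of $f'(N)\T U$ is a centered Gaussian vector with covariance at most $4\zeta^2nI_r$. By a union bound, $\kappa(f'(N))\lesssim\zeta\sqrt{n\ell}=\alpha\beta n$. Now apply \eqref{eq:dual}.
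\end{proof}

\paragraph{Growth of the Huber loss.}
We first compare sums over $\Omega$ with sums over all entries.

\begin{lemma}\label{lem:sample}
Fix $\rho>0$ and a $1$-Lipschitz function $\varphi$ with $\varphi(0)=0$. With probability $1-O(n^{-10})$, every $\Delta\in\cT$ with $\norm\Delta_1\le\rho n^2$ satisfies
\[
\Big|\sum_{\Omega}\varphi(\Delta_{ij})-\alpha\sum_{[n]^2}\varphi(\Delta_{ij})\Big|\lesssim\rho\,n^{3/2}\sqrt\ell .
\]
\end{lemma}
\begin{proof}
Condition on $U$ and $V$, and let $p=10\log n$. Let $S$ be a matrix of independent random signs. By Fact~\ref{fact:contraction} and \eqref{eq:dual}, the supremum of the left-hand side has $L_p$ norm $O(\rho n)\cdot\norm{\kappa(S)}_{L_p}$. Each row of $SV$ and of $S\T U$ is an $O(\sqrt n)$-subgaussian vector in $\R^r$. Hence $\norm{\kappa(S)}_{L_p}\lesssim(2n)^{1/p}\sqrt{n(r+p)}\lesssim\sqrt{n\ell}$. The claim follows from Markov's inequality.
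\end{proof}

With $\varphi(t)=|t|$, homogeneity and the assumption $n\ge C\ell/\alpha^2$ give
\begin{equation}\label{eq:l1sample}
\sum_\Omega|\Delta_{ij}|\ge\frac\alpha2\norm\Delta_1\qquad\text{for all }\Delta\in\cT .
\end{equation}

\begin{lemma}[Growth]\label{lem:growth}
Assume \eqref{eq:l1sample} and the conclusion of Lemma~\ref{lem:grad}. Let $\Delta\in\cT$ be supported on $k$ rows or on $k$ columns, and let $e=\norm\Delta_1/(kn)$. Then
\begin{align}
F(N-\Delta)-F(N)&\ge\sum_\Omega f_\zeta(\Delta_{ij})-O(\alpha\beta)\norm\Delta_1\label{eq:growth1}\\
&\ge\alpha kn\Big(\frac{e\min(e,\zeta)}{32}-O(\beta^2)\Big).\label{eq:growth2}
\end{align}
\end{lemma}
\begin{proof}
For \eqref{eq:growth1}, use Fact~\ref{fact:huber} on $\Omega$, convexity of $f$ outside $\Omega$, and Lemma~\ref{lem:grad}. The sum has at most $2\alpha kn$ nonzero terms. By Jensen's inequality and \eqref{eq:l1sample}, it is at least $2\alpha kn\,f_\zeta(e/4)\ge\alpha kn\cdot e\min(e,\zeta)/16$. The subtracted term is $\alpha kn\cdot O(\beta e)$. Since $\beta/\zeta$ is small, $O(\beta e)\le e\min(e,\zeta)/32+O(\beta^2)$.
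\end{proof}

\paragraph{The iteration.}
A \emph{balanced factorization} of $L^*$ is a pair $(U^*,V^*)=(UG,VG\iT)$ such that the singular values of $G$ lie in $[1/8,8]$. By a change of variables, Fact~\ref{fact:gauss}, \eqref{eq:lowerJ} and Lemma~\ref{lem:l1} hold for every balanced factorization in place of $(U,V)$, with other absolute constants.

A \emph{step of radius $R$} from $(U',V')$ solves the convex program
\[
\min_{\normr{(A,B)}\le R}\;F\big(Y-U'V'{}\T-AV'{}\T-U'B\T\big)
\]
up to additive error $\zeta n^2R^2$, and returns $(U^+,V^+)=(U'+A,V'+B)$. The ellipsoid method does this in time $\mathrm{poly}(n,\log(1/R))$.

\begin{lemma}\label{lem:step}
Let $K$ be a large enough absolute constant. Suppose that $\zeta\le\alpha/K^2$ and $K\beta\le R\le\alpha/K$. Let $(U',V')$ be within distance $R$ of a balanced factorization $(U^*,V^*)$ in the norm $\normr\cdot$. Then $(U^+,V^+)$ is within distance $R/2$ of $\big(U^*(I+H),V^*(I+H)\iT\big)$ for some $H$ with $\norm H\lesssim R$.
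\end{lemma}
\begin{proof}
The hidden constants in this proof do not depend on $K$. The loss $F$ is $2\zeta$-Lipschitz with respect to $\norm\cdot_1$. On the feasible set, the omitted term satisfies $\norm{AB\T}_1\le n^2R^2/4$. Since the move to $(U^*,V^*)$ is feasible, we get $F(Y-U^+(V^+)\T)\le F(N)+2\zeta n^2R^2$.

Write $(U^+,V^+)=(U^*+A_1,V^*+B_1)$ and $\Delta=A_1(V^*)\T+U^*B_1\T\in\cT$. Then $\normr{(A_1,B_1)}\le2R$, and so
\begin{equation}\label{eq:energy}
\norm{U^+(V^+)\T-L^*-\Delta}_1\le n^2R^2,\qquad F(N-\Delta)\le F(N)+4\zeta n^2R^2 .
\end{equation}
Let $e=\norm\Delta_1/n^2$. By \eqref{eq:growth2} with $k=n$, we have $e\min(e,\zeta)\lesssim\beta^2+\zeta R^2/\alpha$. Hence
\begin{equation}\label{eq:e}
e\lesssim\beta+R\sqrt{\zeta/\alpha}+R^2/\alpha\le3R/K .
\end{equation}
By Lemma~\ref{lem:l1}, $\Delta=A_2(V^*)\T+U^*B_2\T$ with $\normr{(A_2,B_2)}\lesssim R/K$. The two representations satisfy
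\[
(A_1,B_1)-(A_2,B_2)=(U^*H,-V^*H\T)
\]
for some $H$. This pair has norm at most $3R$, so $\norm H\lesssim R$ by \eqref{eq:lowerJ}. Finally,
\[
U^+-U^*(I+H)=A_2,\qquad V^+-V^*(I+H)\iT=B_2-V^*H\T\cdot H\T(I+H)\iT .
\]
The distance is therefore $O(R/K+R^2)$, which is at most $R/2$ for large $K$.
\end{proof}

\paragraph{Putting everything together.}
We iterate Lemma~\ref{lem:step}, starting from a factorization of the initial estimate.

\begin{proof}[Proof of Theorem~\ref{thm:warm}]
Fix $K$ large enough, and then choose $c$ small and $C$ large.

\emph{Initialization.}
Let $L_0$ be a best rank-$r$ approximation of $\tilde L$, and let $E=L_0-L^*$. Then $\normf E\le2c\alpha n$. Let $Q\in\R^{n\times r}$ have orthonormal columns whose span contains the rows of $L_0$. Set
\[
U_0=L_0Q/\sqrt n,\qquad V_0=\sqrt n\,Q,\qquad G=V\T Q/\sqrt n,\qquad Z=(I-QQ\T)V .
\]
We have $U_0-UG=EQ/\sqrt n$ and $V_0G\T=V-Z$. Since $UZ\T=-E(I-QQ\T)$, we also have $\normf Z\le2\normf E/\sqrt n$. So the singular values of $G$ lie in $[1/4,4]$, and $(U_0,V_0)$ is within distance $O(\normf E/n)\le\alpha/K$ of $(UG,VG\iT)$.

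\emph{The bound on $F_\zeta$.}
We take steps of radius $R=2^{-t}\alpha/K$ for $t=0,1,\dots$, as long as $R\ge K\beta$. The norms of the matrices $H$ sum to $O(1/K)$, so all factorizations that arise are balanced. Let $(\hat U,\hat V)$ be the last iterate and $\hat L=\hat U\hat V\T$.

In the last step we have $R\le2K\beta$, and hence $\zeta R^2\le4\alpha\beta^2$. By \eqref{eq:e}, the matrix $\Delta$ of this step has $\norm\Delta_1\lesssim\beta n^2$. By \eqref{eq:growth1} and \eqref{eq:energy}, $\sum_\Omega f_\zeta(\Delta_{ij})\lesssim\alpha n^2\beta^2$. Lemma~\ref{lem:sample} with $\varphi=f_\zeta/\zeta$ and $\rho=O(\beta)$ now gives
\[
\alpha F_\zeta(\Delta)\lesssim\alpha n^2\beta^2+\zeta\beta n^{3/2}\sqrt\ell=2\alpha n^2\beta^2 .
\]
By \eqref{eq:energy}, $F_\zeta(\hat L-L^*)\le F_\zeta(\Delta)+\zeta n^2R^2\lesssim n^2\beta^2$.

\emph{The bound on the Frobenius norm.}
Suppose that $n\ge C\ell^4/\alpha^4$. The pair $(\hat U,\hat V)$ is within distance $O(\beta)$ of a balanced factorization $(U^*,V^*)$, whose rows have norm $O(\sqrt\ell)$. For each $i$, let $u_i^\sharp$ minimize $\sum_jf(Y_{ij}-\ip{u,\hat v_j})$ over $\norm u\le n$, up to additive error $\zeta n\beta$. Replacing $\hat V$ by $V^*$ changes the objective at $u$ by $O(\zeta n\beta\norm u)$. So $a=u_i^\sharp-u_i^*$ satisfies
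\[
\sum_j\big(f(N_{ij}-\ip{a,v_j^*})-f(N_{ij})\big)\lesssim\zeta n\beta\,(\sqrt\ell+\norm a).
\]
Apply \eqref{eq:growth2} with $k=1$. Here $e$ is within a constant factor of $\norm a$. Since $\beta\le\zeta\le\alpha$, we get
\[
e\min(e,\zeta)\lesssim\zeta\beta\sqrt\ell/\alpha+\beta e .
\]
The last term is absorbed as in the proof of Lemma~\ref{lem:growth}. The first term equals $\zeta^2\ell/(\alpha^2\sqrt n)\le\zeta^2/\ell$. Hence $\norm a\lesssim\zeta/\sqrt\ell$.

Define $v_j^\sharp$ in the same way from $\hat U$. Then $|\ip{u_i^\sharp,v_j^\sharp}-L^*_{ij}|\le C'\zeta$ for all $i,j$ and an absolute constant $C'$. We project each entry $\hat L_{ij}$ onto the interval of radius $C'\zeta$ around $\ip{u_i^\sharp,v_j^\sharp}$. The new error is at most $\min(|\hat L_{ij}-L_{ij}^*|,2C'\zeta)$, whose square is $O(f_\zeta(\hat L_{ij}-L_{ij}^*))$. The projected matrix therefore satisfies both bounds.
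\end{proof}

\section{Principal component analysis without symmetry (Theorem~\ref{thm:main})}\label{sec:main}

\thmmain*

\begin{proof}
Let $m=\min\{n,\lceil C_2(r/\alpha)^3\rceil\}$. If $C_2$ and then $C$ are large enough, $m$ satisfies \eqref{eq:m} and $\zeta\le m^{-50}/2$. Cover $[n]$ by $b=\lceil n/m\rceil$ intervals of length $m$, of which only the last two may overlap. Run the initial estimator of Section~\ref{sec:coarse} on each of the $b^2$ blocks. Let $\tilde L$ take each entry from a block that contains it. This takes time $n^2\exp(O(m^2))$.

For a block $B$, let $\mathcal E_B$ be the event that $\Omega$ is not representative in $B$. Let $\mathcal E_B'$ be the event that it is representative but the conclusion of Theorem~\ref{thm:coarse} fails. Outside these events, the squared Frobenius error on $B$ is at most $1$. It is always at most $W_B=2m^6+2\normf{L_B^*}^2$, and $\E W_B^4\lesssim m^{24}$. Thus
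\[
\normf{\tilde L-L^*}^2\le b^2+\sum_B\mathbf 1_{\mathcal E_B}W_B+\sum_B\mathbf 1_{\mathcal E'_B}W_B .
\]
We treat the first sum unconditionally and the second conditionally on $(\Omega,N)$. In both cases, Theorem~\ref{thm:coarse} and the Cauchy--Schwarz inequality show that each term has second moment $O(m^{-3})$, and so mean at most $1$. Terms whose blocks share no row and no column are independent. Hence each sum has variance $O(b^3/m^3)$. By Chebyshev's inequality, it exceeds $2b^2$ with probability $O(1/(bm^3))\le O(1/n)$.

So with probability $1-O(1/n)$ we have $\normf{\tilde L-L^*}\le\sqrt5\,b\le5n/m\le c\alpha n$. The claim follows from Theorem~\ref{thm:warm}.
\end{proof}

\section{Computational hardness without symmetry (Theorem~\ref{thm:hard})}\label{sec:hard}

\thmhard*

Let $d=r+1$, $\gamma=2\sqrt d$, $\sigma=d^{-D^2-2}$ and $P=P_{\gamma,\sigma}$. Let $p=Kr$, where $K\ge2$ is a constant integer to be chosen later. Limits are taken as $r\to\infty$.

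Under the \emph{null} distribution, samples are drawn from $N(0,I_p)$. Under the \emph{planted} distribution, we first draw a uniformly random orthogonal matrix $O$. Samples then have the form $O(u,z)$ with independent $u\sim N(0,I_r)$ and $z\sim P^{\otimes(p-r)}$. Let $\Pi$ be the orthogonal projection onto $O(\R^r\times\{0\})$. The following hybrid argument is from \cite{BRST}.

\begin{lemma}\label{lem:hybrid}
Under Assumption~\ref{ass:clwe}, no polynomial-time algorithm distinguishes null from planted samples with constant advantage.
\end{lemma}
\begin{proof}
Let $\mathcal H_k$ be defined like the planted distribution, with $k$ coordinates from $P$ and $p-k$ Gaussian coordinates. Let $0\le k<p-r$. Take samples from either distribution in Assumption~\ref{ass:clwe}. Append $k$ coordinates from $P$ and $p-d-k$ Gaussian coordinates, and apply a common uniformly random orthogonal matrix. The result follows $\mathcal H_k$ or $\mathcal H_{k+1}$. For a uniformly random $k$, a constant advantage between $\mathcal H_0$ and $\mathcal H_{p-r}$ gives advantage $\Omega(1/p)$.
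\end{proof}

\paragraph{The instance.}
Arrange $2n$ samples as the rows of $X,X'\in\R^{n\times p}$. Let $Q=\lfloor(r^2-1)/2\rfloor$, and let $R\in\R^{n\times n}$ have i.i.d.\ entries that are uniform on $\{-Q,\dots,Q\}$. With $\tau$ as in the definition of $P$, set
\[
Y=XX'{}\T+\tau^2R .
\]
In the planted case, write the rows of $X$ and $X'$ as $O(u_i,z_i)$ and $O(v_j,z_j')$. Then
\[
Y=L^*+N,\qquad L^*=UV\T=X\Pi X'{}\T,\qquad N_{ij}=\ip{z_i,z_j'}+\tau^2R_{ij}.
\]
Decompose $z_i=\tau k_i+e_i$ and $z_j'=\tau k_j'+e_j'$ as in the definition of $P$.

\begin{lemma}\label{lem:valid}
With probability $1-o(1)$ over the vectors $k_i,k_j',e_i,e_j'$, the following holds. Conditionally on these vectors and on $O$, the matrix $Y$ follows Model~\ref{model} with $\lambda=1$, $\alpha=r^{-2}$ and $\zeta=n^{-D}$, and the entries of $N$ are independent.
\end{lemma}
\begin{proof}
The coordinates of $k_i$ and $k_j'$ are independent, centered and $O(\gamma)$-subgaussian. By Bernstein's inequality, subgaussian tail bounds and a union bound, with probability $1-o(1)$ we have for all $i,j$
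\[
|\ip{k_i,k_j'}|\le O(\gamma^2\sqrt p\log n)\le Q,\qquad
|\ip{z_i,z_j'}-\tau^2\ip{k_i,k_j'}|\le O(\sigma p\log n)\le n^{-D}.
\]
The events $R_{ij}=-\ip{k_i,k_j'}$ are then independent, have probability $1/(2Q+1)\ge\alpha$, and imply $|N_{ij}|\le\zeta$. Thinning them gives $\Omega$. Neither $\Omega$ nor $N$ depends on $U$ and $V$.
\end{proof}

\paragraph{Putting everything together.}
We turn an estimator into a test by checking whether independent runs point to the same subspace.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Suppose that a polynomial-time algorithm achieves weak recovery with constants $\eps,\delta$. Run it on $Y$, stopping it if it exceeds its time bound, and let $\hat L$ be its output (or $0$ if there is none). Put $S=X\T\hat LX'$, and let $S^\circ$ be the traceless part of $S/\normf S$. If $S=0$, put $S^\circ=0$. In all cases $\normf{S^\circ}\le1$.

\emph{Planted case.}
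With probability $1-o(1)$ we have $\norm X,\norm{X'}\lesssim\sqrt n$ and $\normf{L^*}\ge n\sqrt r/4$, by Fact~\ref{fact:subg}. By Lemma~\ref{lem:valid}, with probability at least $1-\delta-o(1)$ we also have $\normf{\hat L-L^*}\le\eps\normf{L^*}$. Call such a run \emph{successful}. In a successful run $\hat L\ne0$, and
\[
\ip{S,\Pi}=\ip{\hat L,L^*}\ge\sqrt{1-\eps^2}\,\normf{\hat L}\normf{L^*}\ge2\rho\sqrt r\,\normf S
\]
for a constant $\rho>0$ that depends only on $\eps$. Removing the trace from $S/\normf S$ changes its inner product with $\Pi/\sqrt r$ by at most $\sqrt{r/p}$. We choose $K\ge\rho^{-2}$ and obtain $\ip{S^\circ,\Pi/\sqrt r}\ge\rho$.

The test repeats this procedure a large constant number of times with fresh samples. It accepts if two of the resulting matrices $S^\circ$ have inner product at least $\rho^2/2$. The runs are independent given $O$. So with probability at least $2/3$, some $k\ge2/\rho^2$ of them are successful. Since $\normf{\Pi/\sqrt r}=1$, the sum of their matrices has squared norm at least $k^2\rho^2$. The diagonal terms contribute at most $k\le k^2\rho^2/2$ to this quantity. Hence the test accepts.

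\emph{Null case.}
For an orthogonal matrix $O'$, replacing $(X,X')$ by $(XO',X'O')$ preserves the law of the samples and does not change $Y$. It replaces $S^\circ$ by $O'{}\T S^\circ O'$. So the matrices from different runs are independent, traceless, and invariant in law under conjugation. By Fact~\ref{fact:so}, the test accepts with probability $o(1)$.

This contradicts Lemma~\ref{lem:hybrid}.
\end{proof}

\section{Statistical lower bounds (Theorem~\ref{thm:lower})}\label{sec:lower}

\thmlower*

\begin{proof}
For the first part, let $N$ have i.i.d.\ $N(0,\nu^2)$ entries with $\nu=\zeta/(2\alpha)$. Then $\Pr(|N_{ij}|\le\zeta)\ge\alpha$. Reveal $V$ to the estimator. Given $Y$ and $V$, each $u_i$ is Gaussian with covariance $(I+\lambda^2V\T V/\nu^2)^{-1}$. With probability $1-o(1)$, we have $\norm V^2\le9n$, and at least $n/3$ indices $j$ satisfy $\norm{v_j}^2\ge r/2$. For these $j$, the entry $L^*_{ij}$ is conditionally Gaussian with variance at least $\nu^2r/(20n)$. For small $c$, it lies within $c\zeta\sqrt{r/(\alpha^2n)}$ of $\hat L_{ij}$ with probability at most $0.01$. By Markov's inequality, with probability at least $0.98$ this happens for at most half of these entries.

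For the second part, let $N=\lambda gg'{}\T+R$. Here $g,g'\sim N(0,I_n)$ are independent, and $R$ has i.i.d.\ entries that are uniform on $[-\zeta/\alpha,\zeta/\alpha]$. With probability $1-o(1)$ we have $\lambda\normm{gg'{}\T}\le\zeta/(2\alpha)$. For such $g$ and $g'$, the events $|N_{ij}|\le\zeta$ are independent and have probability $\alpha$. So $N$ is within total variation distance $o(1)$ of a valid noise.

Let $L^{**}$ be obtained from $L^*$ by replacing the first columns of $U$ and $V$ with $g$ and $g'$. The pairs $(Y,L^*)$ and $(Y,L^{**})$ have the same law. With probability $1-o(1)$, there are $\Omega(n)$ indices $i$ with $g_i>1$ and $|U_{i1}|<1/2$, and $\Omega(n)$ indices $j$ with $g_j'>1$ and $|V_{j1}|<1/2$. At the corresponding positions, $L^{**}_{ij}-L^*_{ij}\ge3\lambda/4$. So $\hat L$ is at distance at least $3\lambda/8$ from one of the two matrices on half of these positions. By symmetry, this holds for $L^*$ with probability at least $1/2-o(1)$.
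\end{proof}

\appendix

\section{Facts about the Huber loss}

\begin{fact}\label{fact:huber}
For $|\eta|\le\zeta$ and all $x\in\R$,
\[
f_{2\zeta}(\eta-x)-f_{2\zeta}(\eta)+f_{2\zeta}'(\eta)\,x\ \ge\ f_\zeta(x)\ \ge\ \tfrac12|x|\min(|x|,\zeta).
\]
\end{fact}
\begin{proof}
Both sides of the first inequality vanish at $x=0$, together with their derivatives. These derivatives are Lipschitz, and almost everywhere the second derivatives satisfy $\mathbf 1_{|\eta-x|\le2\zeta}\ge\mathbf 1_{|x|\le\zeta}$. The second inequality follows from the definition of $f_\zeta$.
\end{proof}

\section{Probabilistic tools}

In addition to the inequalities of Chernoff, Hoeffding and Bernstein \cite{Ver}, we use the following facts.

\begin{fact}[Singular values, \cite{Ver}]\label{fact:subg}
Let $W\in\R^{n\times p}$ with $p\le n$ have independent, centered, $O(1)$-subgaussian entries. With probability $1-e^{-\Omega(n)}$ we have $\norm W\lesssim\sqrt n$. If the entries are $N(0,1)$, then with probability at least $1-2e^{-t^2/2}$ all singular values are within $\sqrt p+t$ of $\sqrt n$.
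\end{fact}

\begin{fact}[Tall Gaussian matrices]\label{fact:gauss}
Let $W\in\R^{n\times r}$ have i.i.d.\ $N(0,1)$ entries, where $n\ge10^4r^2$. With probability $1-O(n^{-10})$, the singular values of $W$ lie in $[\sqrt n/2,2\sqrt n]$, its rows have norm $O(\sqrt{r+\log n})$, and
\[
\frac1n\sum_{j=1}^n\ip{a,w_j}^4\le16\norm a^4\qquad\text{for all }a\in\R^r .
\]
\end{fact}
\begin{proof}
The first two claims follow from Fact~\ref{fact:subg} and Gaussian concentration. By Chevet's inequality \cite{LT}, $\E\sup_{\norm a=1}\norm{Wa}_4\le(3n)^{1/4}+\sqrt r\le1.5\,n^{1/4}$. The supremum is a $1$-Lipschitz function of $W$, so it exceeds $2n^{1/4}$ with probability at most $e^{-\sqrt n/8}$.
\end{proof}

\begin{fact}[Symmetrization and contraction, \cite{LT}]\label{fact:contraction}
Let $\xi_1,\dots,\xi_k\in\{0,1\}$ be independent, and let $s_1,\dots,s_k$ be independent uniform signs. Let $\varphi$ be $1$-Lipschitz with $\varphi(0)=0$. For every bounded set $\mathcal X\subset\R^k$ and every $p\ge1$,
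\[
\Big\lVert\sup_{x\in\mathcal X}\Big|\sum_l(\xi_l-\E\xi_l)\varphi(x_l)\Big|\Big\rVert_{L_p}
\le4\,\Big\lVert\sup_{x\in\mathcal X}\Big|\sum_ls_lx_l\Big|\Big\rVert_{L_p}.
\]
\end{fact}

\begin{fact}[Random conjugation]\label{fact:so}
Let $p\ge3$, and let $O$ be uniformly distributed on $\mathrm{SO}(p)$. Let $S,S'\in\R^{p\times p}$ be traceless with Frobenius norm at most $1$. Then $\Pr(|\ip{O\T SO,S'}|\ge t)\le2e^{-\Omega(pt^2)}$.
\end{fact}
\begin{proof}
The function $O\mapsto\ip{O\T SO,S'}$ is $2$-Lipschitz in the Frobenius norm. Its mean is zero, because $\E\,O\T SO=(\operatorname{Tr}S/p)\,I=0$. The claim follows from concentration of measure on $\mathrm{SO}(p)$ \cite{Ver}.
\end{proof}

\end{document}
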